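\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Understanding Adam Convergence on Highly Degenerate Polynomials\\ through Two Weighted Averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam with a constant learning rate can converge linearly on the degenerate loss $x^k/k$, where $k\ge4$ is even. Bai, Zhao, Zhou, Xu and Zhang traced this behavior to a fixed point of a normalized system and determined its stability region from an explicit Jacobian. We give a shorter proof of their theorem, over the full hyperparameter range, in which no entry of the Jacobian is computed. The relative error of a sum is a weighted average of the relative errors of its terms. Applied once to the position and once to the momentum, this rule turns the linearized dynamics into two weighted averages. One substitution then gives the characteristic polynomial, in a form from which both stability conditions can be read.
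\end{abstract}

\section{Introduction}

Adam \citep{kingma} need not converge on convex problems \citep{reddi}, and general guarantees for it usually rely on a decaying learning rate \citep{zhang}. Flat minima are an exception. For $L(x)=x^k/k$, \citet[Theorem~4.1]{bai} proved that Adam with a constant learning rate converges locally at a linear rate, in a region of the $(\beta_1,\beta_2)$ plane cut out by two inequalities. Their proof evaluates a Jacobian whose entries mix $\eta$, $\beta_1$ and several fractional powers of $\beta_2$, and then simplifies three expressions in its trace and determinant. Most of the factors cancel. This raises the question of \textbf{whether the stability region can be read from the update rule without forming the Jacobian.}

This work shows that it can, if perturbations are measured in relative terms. Apart from the degree $k$, only two numbers matter: the fraction $q$ of the position that survives a step, and the fraction $c$ of the momentum that is inherited from the previous step.

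The paper makes three contributions:
\begin{enumerate}
\item[(i)] We prove the existence, stability and rate statements of \citet{bai} for all $\beta_1,\beta_2\in[0,1)$. The whole argument, with all of its algebra, is Appendix~\ref{app:analysis}.
\item[(ii)] We obtain the stability region in the form $c<q$ and $(k-1)(1-q)(1-c)<(1+q)(1+c)$.
\item[(iii)] As a by-product, we complete the list of fixed points. There is one more than previously recorded, and it is always unstable.
\end{enumerate}

\section{Related Works}

\textbf{Adam on Degenerate Losses.}
Theorem~\ref{thm:main}, the normalized variables, and the observation that the second moment decouples from the gradient are due to \citet{bai}. Our short arguments for existence and for the rate are essentially theirs. The simplification concerns stability, which is the substance of the theorem.

The closest later work is \citet[Theorem~3]{tang}, on the losses $|x|^n$ with real $n>2$ and $\beta_1>1/2$. They rescale the iterates geometrically and show that Adam is a summable perturbation of a nonlinear two-step recurrence. They then linearize that recurrence at its nonzero fixed points and recover the first of the two inequalities. Our ratio $c/q$ is a coefficient of their recurrence, and our variable $X$ corresponds to a relative perturbation of their rescaled iterate. We need neither the recurrence nor a perturbation estimate, and we obtain both inequalities for every $\beta_1$. Table~\ref{tab:routes} compares the three arguments.

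\medskip\noindent
\textbf{Linear Stability of Adaptive Methods.}
\citet{bock} prove local convergence of Adam at nondegenerate minima through the eigenvalues of a Jacobian. \citet{cohen} use the stability threshold of Adam with a frozen preconditioner to describe training at the edge of stability.

\medskip\noindent
\textbf{Classical Tools.}
Linearizing in relative changes, with the shares of the terms as weights, is an old device. It is familiar from error analysis and from the ``hat algebra'' of \citet{jones} in economics. Our last step is the quadratic case of the Schur--Cohn--Jury test \citep{jury}, which both earlier proofs invoke. We prove the part that we need.

\begin{table}[ht]
\centering
\caption{Routes to the stability conditions. Each ends by locating the roots of a quadratic.}
\label{tab:routes}
\smallskip
\begin{tabular}{llp{8.2cm}}
\toprule
\textbf{Work} & \textbf{Range of $\beta_1$} & \textbf{Steps leading to the quadratic}\\
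\midrule
\citet{bai} & $[0,1)$ & Four Jacobian entries, then trace and determinant\\
\citet{tang} & $(1/2,1)$ & Rescaled recurrence, perturbation lemma, fixed points of the recurrence, linearization\\
\midrule
This paper & $[0,1)$ & Two weighted averages, one substitution\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries and Problem Setup}

\subsection{The Model Problem}
Throughout, $k\ge4$ is an even integer and $L(x)=x^k/k$, so that $L'(x)=x^{k-1}$. We write $r(\cdot)$ for the spectral radius, and a superscript $+$ for the value of a quantity after one step.

\subsection{Algorithm Specifications}
Fix $\eta>0$ and $\beta_1,\beta_2\in[0,1)$. Like \citet{bai}, we consider Adam with $\varepsilon=0$ and no bias correction:
\begin{equation}\label{eq:adam}
x^+=x-\eta\frac{m}{\sqrt v},\qquad
m^+=\beta_1m+(1-\beta_1)(x^+)^{k-1},\qquad
v^+=\beta_2v+(1-\beta_2)(x^+)^{2k-2}.
\end{equation}
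For $\beta_2>0$ we abbreviate
\begin{equation}\label{eq:qc}
q=\beta_2^{\frac1{2(k-2)}}\in(0,1),\qquad c=\frac{\beta_1}{q^{k-1}}\ge0 .
\end{equation}

\section{Adam Convergence on Highly Degenerate Polynomials}

\textbf{State Space Dynamics.}
Put $\omega=m/x^{k-1}$, $\lambda=x^{k-2}/\sqrt v$ and $\rho=1-\eta\omega\lambda$. Dividing the three updates in Eq.~\eqref{eq:adam} by $x$, $(x^+)^{k-1}$ and $v$ leads to the system of \citet{bai}:
\begin{equation}\label{eq:system}
\omega^+=\frac{\beta_1\omega}{\rho^{k-1}}+1-\beta_1,\qquad
\lambda^+=\frac{\rho^{k-2}\lambda}{\sqrt{\beta_2+(1-\beta_2)\rho^{2k-2}\lambda^2x^2}},\qquad
x^+=\rho x .
\end{equation}
Its states are the triples $(\omega,\lambda,x)$ with $\lambda\ge0$ and $\rho\ne0$, including those with $x=0$. The \emph{non-trivial fixed point} is
\begin{equation}\label{eq:fixed}
P^*=(\omega^*,\lambda^*,0),\qquad \omega^*=\frac{1-\beta_1}{1-c},\qquad \lambda^*=\frac{1-q}{\eta\,\omega^*}.
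\end{equation}
It is said to \emph{exist} when these formulas are defined and give a fixed point with $\lambda^*\ge0$. Let $J$ be the $2\times2$ Jacobian $\partial(\omega^+,\lambda^+)/\partial(\omega,\lambda)$ at $P^*$.

\medskip\noindent
\textbf{Why Two Averages Govern Stability.}
We first give the picture behind the proof. Suppose that $x$ shrinks by the factor $q$ at each step, that $m$ shrinks like the gradient, by $q^{k-1}$, and that $v$ no longer responds to the gradient. Write the first two updates as sums, and mark the fraction of the total that each term supplies:
\[
x=\underbrace{x^+}_{q}+\underbrace{\eta m/\sqrt v}_{1-q},\qquad\qquad
m^+=\underbrace{\beta_1m}_{c}+\underbrace{(1-\beta_1)(x^+)^{k-1}}_{1-c}.
\]
The relative error of a sum is the average of the relative errors of its terms, weighted by these fractions. Small relative errors $X$ in $x$ and $M$ in $m$ should therefore satisfy
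\begin{equation}\label{eq:averages}
\boxed{\;X=qX^++(1-q)M,\qquad M^+=cM+(1-c)(k-1)X^+.\;}
\end{equation}
The first step of the proof shows that the map $(X,M)\mapsto(X^+,M^+)$ is exactly $J$, written in another basis.

\begin{theorem}[\textbf{Local Stability and Convergence Rate}; \citealp{bai}]\label{thm:main}
For the system~\eqref{eq:system} with $\beta_1,\beta_2\in[0,1)$:
\begin{enumerate}
\item[(i)] \textbf{Existence:} $P^*$ exists exactly when $\beta_1<\beta_2^{\frac{k-1}{2(k-2)}}$.
\item[(ii)] \textbf{Stability:} $P^*$ exists and satisfies $r(J)<1$ exactly when
\begin{align}
\beta_1&<\beta_2^{\frac{k}{2(k-2)}}\qquad\text{and}\label{eq:cond1}\\
\beta_1&>\frac{(k-2)\beta_2^{-\frac1{2(k-2)}}-k}{\bigl(k-(k-2)\beta_2^{\frac1{2(k-2)}}\bigr)\beta_2^{-\frac{k}{2(k-2)}}}.\label{eq:cond2}
\end{align}
In that case $P^*$ is locally asymptotically stable. If $P^*$ exists and either inequality is strictly reversed, then $r(J)>1$ and $P^*$ is unstable.
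\item[(iii)] \textbf{Convergence Rate:} Every orbit that has $x_0\ne0$ and converges to $P^*$ satisfies
\[
\lim_{t\to\infty}\frac{x_{t+1}}{x_t}=\beta_2^{\frac1{2(k-2)}}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

\begin{remark}[\textbf{The Conditions in Terms of $q$ and $c$}]
Existence means $c<1$. The proof shows that Eqs.~\eqref{eq:cond1} and~\eqref{eq:cond2} mean
\[
c<q\qquad\text{and}\qquad (k-1)\cdot\frac{1-q}{1+q}\cdot\frac{1-c}{1+c}<1 .
\]
The first inequality says that $J$ contracts area. The second fails at the point where $-1$ becomes an eigenvalue, so that an error can alternate in sign without decaying.
\end{remark}

\begin{remark}[\textbf{The Meaning of Stability}]\label{rem:meaning}
In their statement, \citet{bai} use ``asymptotically stable'' to mean $r(J)<1$, and part~(ii) is their equivalence. It does not extend to asymptotic stability in the sense of Lyapunov. For $k=4$, $\beta_1=0$ and $\beta_2=1/16$, the point $P^*$ is asymptotically stable in that sense although $r(J)=1$ (Appendix~\ref{app:complements}).
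\end{remark}

\begin{remark}[\textbf{General Degenerate Minima}]
Suppose that $L'(x)=x^{k-1}h(x)$, with $h$ smooth and $h(0)=1$. Then $1-\beta_1$ and $1-\beta_2$ in Eq.~\eqref{eq:system} acquire the factors $h(\rho x)$ and $h(\rho x)^2$. The proof uses only smoothness, the relation $x^+=\rho x$ and the restriction of the system to $x=0$. It therefore also gives the extension in \citet[Remark~4.4]{bai}.
\end{remark}

\section{Phase Diagram of the Fixed Points}

The three regimes of \citet[Theorem~6.1]{bai} correspond to the position of $c$ relative to $q$ and $1$.

\begin{corollary}[\textbf{Three Regimes}]
Let $\beta_2>\bigl(\frac{k-2}{k}\bigr)^{2(k-2)}$. Then $P^*$ is asymptotically stable for $c<q$, exists but is unstable for $q<c<1$, and does not exist for $c\ge1$.
\end{corollary}

\begin{proof}
The hypothesis says that $q>(k-2)/k$, which makes the right side of Eq.~\eqref{eq:cond2} negative. Apply Theorem~\ref{thm:main}.
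\end{proof}

\begin{proposition}[\textbf{The Remaining Fixed Points}]\label{prop:others}
Let $\beta_2>0$. Apart from $P^*$, the fixed points of the system~\eqref{eq:system} are the trivial points $(1,0,x)$, $x\in\mathbb R$, and the point $P^-$ obtained from Eq.~\eqref{eq:fixed} by replacing $(q,c)$ with $(-q,-c)$. All of these are unstable.
\end{proposition}

The proof is in Appendix~\ref{app:complements}. The point $P^-$ is missing from the list in \citet{bai}. This omission does not affect their main theorem.

\section{Discussion and Conclusion}

\textbf{Scope of the Simplification.}
Theorem~\ref{thm:main} is a statement about a spectral radius, and our proof linearizes, as the earlier ones do. The saving comes from using relative errors. The quantities $\eta$, $\omega^*$ and $\lambda^*$ never enter the linearized equations, so they never have to be cancelled. The result remains local, and we make no claim about the size of the basin of attraction.

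\medskip\noindent
\textbf{Conclusion.}
To first order near $P^*$, Adam consists of two weighted averages linked by the degree $k-1$ of the gradient. The first weight, $q$, is the convergence rate. The fixed point exists when the second weight, $c$, is less than one, and one quadratic in $q$, $c$ and $k$ decides its stability.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}

\subsection{Prerequisites: Relative Errors and Local Stability}

For a smooth nonzero quantity $a$, let $\delta a=\mathrm da/a$ denote its relative differential. Then $\delta(ab)=\delta a+\delta b$ and $\delta(a^n)=n\,\delta a$. For a nonzero sum with constant coefficients,
\begin{equation}\label{eq:rule}
\delta(\alpha a+\gamma b)=s\,\delta a+(1-s)\,\delta b,\qquad\text{where } s=\frac{\alpha a}{\alpha a+\gamma b}
\end{equation}
is the \emph{share} of the first term.

The only result we quote is the principle of linearized stability \citep{lasalle}: a fixed point $P$ of a smooth map $F$ is locally asymptotically stable if $r(DF(P))<1$, and unstable if $r(DF(P))>1$. As in \citet{bai}, it serves only to pass from $r(J)$ to the behavior of orbits.

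\subsection{Local Stability Analysis}\label{app:analysis}

If $\beta_2=0$, then $P^*$ is undefined, while the inequality in (i) and Eq.~\eqref{eq:cond1} both fail. So let $\beta_2>0$. Since $\sqrt{\beta_2}=q^{k-2}$, the system on the invariant plane $x=0$ reads
\begin{equation}\label{eq:plane}
1=\rho+\eta\omega\lambda,\qquad
\omega^+=\beta_1\omega\rho^{1-k}+(1-\beta_1),\qquad
\lambda^+=\lambda\,(\rho/q)^{k-2}.
\end{equation}

\noindent\textbf{Proof of Statement (i).}
Eq.~\eqref{eq:fixed} is defined exactly when $c\ne1$, which we assume from now on. It gives $\rho=q$, hence $\lambda^+=\lambda^*$ and $\omega^+=c\,\omega^*+1-\beta_1=\omega^*$. As $\lambda^*$ has the sign of $1-c$, the point $P^*$ exists exactly when $c<1$, that is, when $\beta_1<q^{k-1}$.

\medskip\noindent\textbf{Proof of Statement (ii).}

\smallskip\noindent\emph{Step 1: the two averages.}
Give a tangent vector at $(\omega^*,\lambda^*)$ the coordinates $(X,M)$ defined by
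\[
\delta\omega=M-(k-1)X,\qquad \delta\lambda=(k-2)X,
\]
and let $(X^+,M^+)$ be the coordinates of its image under $J$. The third equation in~\eqref{eq:plane} gives $\delta\rho=X^+-X$. In the other two, the first terms on the right have shares $q$ and $c$. Rule~\eqref{eq:rule} therefore gives
\[
0=q\,(X^+-X)+(1-q)(M-X),\qquad M^+-(k-1)X^+=c\,\bigl(M-(k-1)X^+\bigr).
\]
These are the equations~\eqref{eq:averages}. They determine $(X^+,M^+)$ because $q\ne0$.

\smallskip\noindent\emph{Step 2: the eigenvalues.}
Set $(X^+,M^+)=z\,(X,M)$ in Eq.~\eqref{eq:averages}. The first average gives $M=\frac{1-qz}{1-q}X$. Substituting this into the second shows that the eigenvalues of $J$ are the roots of
\begin{equation}\label{eq:p}
p(z)=(qz-1)(z-c)+(k-1)(1-q)(1-c)\,z .
\end{equation}

\noindent\emph{Step 3: their location.}
The roots have product $c/q$, so $c\ge q$ forces $r(J)\ge1$. The leading coefficient is positive, so $p(-1)\le0$ forces a root in $(-\infty,-1]$, and again $r(J)\ge1$. In both cases a strict inequality gives $r(J)>1$.

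Conversely, let $c<q$ and $p(-1)>0$. Non-real roots have modulus $\sqrt{c/q}<1$. If the roots are real, their product puts one of them in $(-1,1)$. The other lies there too, because $p(-1)$ and $p(1)=(k-2)(1-q)(1-c)$ are both positive. Hence
\[
r(J)<1\iff c<q\ \text{ and }\ p(-1)>0 .
\]
Now $c<q$ is Eq.~\eqref{eq:cond1}, and it implies that $P^*$ exists. Moreover
\[
p(-1)=(1+q)(1+c)-(k-1)(1-q)(1-c)=c\,\bigl(k-(k-2)q\bigr)-(k-2-kq).
\]
Dividing by the positive number $q^{1-k}\bigl(k-(k-2)q\bigr)$ turns this into the left side of Eq.~\eqref{eq:cond2} minus its right side.

Finally, since $x^+=\rho x$, the Jacobian of the full system at $P^*$ has last row $(0,0,q)$. Its eigenvalues are those of $J$ together with $q\in(0,1)$, so linearized stability gives the assertions about orbits.

\medskip\noindent\textbf{Proof of Statement (iii).}
Along an orbit converging to $P^*$, we have $x_{t+1}/x_t=1-\eta\omega_t\lambda_t\to q$. \qed

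\section{Proofs of Proposition~\ref{prop:others} and Remark~\ref{rem:meaning}}\label{app:complements}

Neither argument is needed for Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:others}]
A state with $\lambda=0$ has $\rho=1$, and it is fixed exactly when $\omega=1$. As a state with $\lambda>0$ approaches such a point, $\lambda^+/\lambda\to\beta_2^{-1/2}>1$. The trivial points are therefore unstable.

At a fixed point with $\lambda>0$ we have $\omega\ne0$, since $\omega=0$ gives $\omega^+=1-\beta_1$. Thus $\rho\ne1$, which forces $x=0$. Because $k$ is even, the third equation in~\eqref{eq:plane} holds exactly when $\rho=\pm q$. The other two equations then give $P^*$ or $P^-$, and $P^-$ always has $\lambda>0$.

At $P^-$ the shares are $-q$ and $-c$, and Steps~1 and~2 apply with these values. The polynomial~\eqref{eq:p} now has leading coefficient $-q<0$ and takes the value $(k-2)(1+q)(1+c)>0$ at $z=1$. It has a root greater than $1$, so $P^-$ is unstable.
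\end{proof}

\begin{proof}[Proof of the claim in Remark~\ref{rem:meaning}]
Here $q=1/2$ and $c=0$, so $p(z)=z(z+1)/2$ and $r(J)=1$. After one step, $\omega=1$. Writing $\eta\lambda=\frac12+e$, the system near $P^*$ becomes
\[
e^+=-e-2e^2+4e^3+O(x^2),\qquad x^+=\bigl(\tfrac12-e\bigr)x .
\]
For small $(e,x)$, two steps send $e$ to $e-16e^3+O(e^4+x^2)$ and at least halve $|x|$. Near the origin they therefore decrease $|e|+|x|$ by at least $8|e|^3+|x|/4$. This proves asymptotic stability.
\end{proof}

\end{document}
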